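# Asynchronous Level Decomposition and the Dimension-Free Time Complexity of Deterministic Mixed-Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Colonetti, Finardi and de Oliveira proved that an asynchronous level decomposition converges on any compact feasible set, but gave no rate. We present a variant in which the workers serve different integer assignments at the same time. It converges under the same hypotheses and has an explicit time bound when evaluation times are bounded. We then determine the best possible time, charging only for function evaluations. Suppose that there are $N$ feasible binary assignments, that the continuous variables range over a ball of radius $R$ and arbitrary dimension, and that worker $j\in\{1,\dots,w\}$ evaluates its own $L_j$-Lipschitz convex function in time $\tau_j$. As $\varepsilon\to0$, the worst-case time that the best deterministic method needs to reach accuracy $\varepsilon$ is
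$$(1+o(1))\,\frac{NR^2}{\varepsilon^2}\,\min\Big\{\sum_{j}\frac{L_j^2\tau_j}{\theta_j}:\ 0<\theta_j\le1,\ \sum_j\theta_j\le N\Big\}.$$
A tuned form of our method attains this value. With identical workers, it is asymptotically $\min\{N,w\}$ times faster in the worst case than every deterministic method whose workers all evaluate a common point in each round. In that setting, this class includes the original algorithm.

**Keywords:** stochastic programming; mixed-integer optimization; asynchronous computing; level decomposition; time complexity

## 1. Introduction

Two-stage stochastic programs, such as unit-commitment (UC) problems under uncertainty, are often solved by distributing the scenarios among workers. A master chooses first-stage decisions, and the workers return cuts on their recourse functions. Synchronous schemes wait for the slowest worker at every iteration, and asynchronous schemes are usually motivated by this waiting time. We show that mixed-integer problems offer a second source of savings, which remains even if all workers are equally fast.

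Level bundle methods [1] were extended to mixed-integer sets in Reference [2] and to asynchronous oracles in Reference [3]. Colonetti, Finardi and de Oliveira [4] combined the two extensions into an asynchronous level decomposition (LD). Their Theorem 1 states that the optimality gap tends to zero if the feasible set is compact, the workers respond, finitely many feasibility cuts are generated, and the subgradients are bounded. The theorem gives no rate and does not say whether asynchrony helps. Later asynchronous bundle methods [5,6] and multi-timescale primal–dual methods [7] address convex problems. Asynchronous cutting-plane codes for stochastic programs, some of which evaluate several candidates concurrently, are described in References [8,9].

The closest complexity results treat integrality and parallelism separately. Basu, Jiang, Kerger and Molinaro [10] show, for a single sequential oracle, that $m$ integer variables multiply continuous lower bounds by a factor of order $2^m$. Nemirovski [11] shows that parallel queries do not accelerate nonsmooth convex minimization in high dimension. Woodworth and Srebro [12] give tight bounds for convex finite sums with proximal oracles. Tyurin and Richtárik [13] obtain optimal times, up to constants, for continuous stochastic problems with unequal workers, and we use their model of fixed evaluation times. We know of no earlier optimal time bound for parallel mixed-integer optimization.

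In this work, we strengthen the theorem of Reference [4] in three steps. Throughout, only evaluation time is charged.

- Theorem 1 gives a new asynchronous LD that converges on every compact set under the hypotheses of Reference [4]. It needs no Lipschitz constants, and it has an explicit time bound when evaluation times are bounded.
- Theorem 2 gives a lower bound for all deterministic methods on mixed-binary sets with sufficiently many continuous variables.
- Theorem 3 shows that the lower bound is asymptotically attained, constant included, for all numbers of assignments and workers, all Lipschitz constants and all speeds. It also shows that the algorithm of Reference [4] cannot attain it when there are several identical workers and several assignments.

Several ingredients are borrowed. Our inner iteration is an incremental subgradient method [14], corrected by consensus multipliers in the spirit of progressive hedging [15] and analyzed by the regret argument of Reference [16]. Circulating variables among workers is an idea used in Reference [17]. The packing argument for general compact sets comes from Reference [4]. The lower bound develops the resisting oracles of References [11,18] and the replication over binary vectors of Reference [10].

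Section 2 presents the method and its analysis. Section 3 constructs the worst-case instances, Section 4 derives the exact complexity, and Section 5 concludes.

## 2. Materials and Methods

As in Reference [4], we consider
$$f_*:=\min_{x\in\mathcal X} f(x),\qquad f(x):=c^{\mathsf T}x+f^1(x)+\dots+f^w(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is compact and each $f^j$ is convex, possibly with infinite values. Norms are Euclidean. Let $\mathcal D:=\operatorname{Dom}f$, and suppose that a point $x_0\in\mathcal X\cap\mathcal D$ is available.

Given $y\in\mathcal X\cap\mathcal D$, worker $j$ returns $f^j(y)$ and some $g\in\partial f^j(y)$. The maximum of all cuts $f^j(y)+\langle g,\cdot-y\rangle$ obtained so far is denoted by $\check f^j$, and $\check f(x):=c^{\mathsf T}x+\sum_j\check f^j(x)$. A feasibility check either confirms that a point is in $\mathcal D$ or returns a feasibility cut that removes it. The polyhedron defined by these cuts is $\mathcal F\supseteq\mathcal D$. During a run, $\check f\le f$ increases and $\mathcal F$ shrinks.

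We fix a family of compact convex sets, called *pieces*, whose union is $\mathcal X$. Each piece $C$ lies in a ball of radius $R>0$ with a known center $o_C$. The number of pieces is $N\le\infty$. For a mixed-integer linear set, the natural pieces are obtained by fixing the integer variables. Singletons can be used for any compact set, so no generality is lost.

Each worker performs one evaluation at a time. Master computations, projections and feasibility checks are not charged.

### 2.1. The Asynchronous Level Decomposition with Circulating Pieces

Suppose that $C\cap\mathcal D\ne\emptyset$. To compute $P_C(p)$, project $p$ onto $C\cap\mathcal F$. If the result is not in $\mathcal D$, add a feasibility cut and repeat. The final point lies in $C\cap\mathcal D$. For every $x\in C\cap\mathcal F$, with $\mathcal F$ taken at that time or any later time, the projection inequality gives
$$\|P_C(p)-x\|\le\|p-x\|,\qquad \langle v,y-x\rangle\le\frac{\|p-x\|^2-\|y-x\|^2}{2\eta}\quad\text{if } y=P_C(p-\eta v),\ \eta>0.\tag{2}$$

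The method has three scheduling parameters: a batch size $b$, a time slice $\Theta>0$, and shares $\theta_j\in(0,1]$ with $\sum_j\theta_j\le b$. The default choice is $b=w$ and $\theta_j=1$.

Each piece in a batch is represented by a *token*, which makes $K$ laps through the workers $1,\dots,w$. A visit to worker $j$ lasts about $\theta_j\Theta$. We write $t_j$ for the duration of the latest evaluation by worker $j$. It is initialized by evaluating $x_0$.

**Algorithm 1: Circuit.** The input consists of at most $b$ pieces that meet $\mathcal D$, an integer $K\ge1$, and numbers $\eta,B>0$. Put $\sigma:=1/(2\eta w\sqrt K)$. The token of piece $C$ executes the following steps.

1. Set $p\leftarrow o_C$ and $\lambda=(\lambda_1,\dots,\lambda_w)\leftarrow0\in(\mathbb R^n)^w$.
2. For $r=1,\dots,K$:
   - (a) Set $z_r\leftarrow P_C\big(p-\eta(c+\sum_j\lambda_j)\big)$ and $p\leftarrow z_r$.
   - (b) For $j=1,\dots,w$, visit worker $j$. Set $\mathrm{rem}\leftarrow1$ and $\bar y_j\leftarrow0$. While $\mathrm{rem}>0$:
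     - set $a\leftarrow\min\{\mathrm{rem},\,t_j/(\theta_j\Theta)\}$ and $y\leftarrow P_C(p+\eta a\lambda_j)$;
     - evaluate $f^j$ at $y$, obtaining the subgradient $g$;
     - set $p\leftarrow y-\eta ag$, $\ \bar y_j\leftarrow\bar y_j+ay$ and $\mathrm{rem}\leftarrow\mathrm{rem}-a$.
   - (c) Put $h_r:=(z_r-\bar y_1,\dots,z_r-\bar y_w)$. Replace $\lambda$ by the projection of $\lambda+\sigma h_r$ onto $\{\|\lambda\|\le B\}$.
3. Return $\bar x_C:=\frac1K\sum_rz_r$.

The tokens run concurrently. Each worker serves its visits in order of lap and, within a lap, in order of token. A visit starts as soon as both the worker and the token are ready. When all laps are complete, every worker evaluates every returned point $\bar x_C$. This last step is the only coordination.

**Algorithm 2: Level Decomposition.** Choose $\mathrm{tol}_\Delta\ge0$, a batch size $b\le w$, and a finite bound $f^{\rm low}\le f_*$. Evaluate $x_0$. Set $f^{\rm up}\leftarrow f(x_0)$, $\Delta_0:=f^{\rm up}-f^{\rm low}$, $\delta\leftarrow\Delta_0/4$ and $K\leftarrow1$. For $k=1,2,\dots$:

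1. Put $\Delta_k:=f^{\rm up}-f^{\rm low}$. If $\Delta_k\le\mathrm{tol}_\Delta$, return the best point found.
2. Put $f^{\rm lev}:=f^{\rm up}-2\delta$. Find a point of the level set
$$\mathbb L:=\{x\in\mathcal X\cap\mathcal F:\check f(x)\le f^{\rm lev}\}$$
outside the pieces already selected in this iteration. If the point is not in $\mathcal D$, add a feasibility cut. Otherwise, select a piece containing it and call the point a *seed*. Repeat until $b$ pieces are selected or no such point remains.
3. If no piece was selected, set $f^{\rm low}\leftarrow\max\{f^{\rm low},f^{\rm lev}\}$ and $\delta\leftarrow\delta/2$, and start the next iteration.
4. Run Algorithm 1 on the selected pieces with
$$\eta=\frac{R^2}{K\delta},\qquad B^2=\frac{\delta^2K^{3/2}}{8wR^2}.$$
Update $f^{\rm up}$ and the best point using the values $f(\bar x_C)$.
5. The iteration is a *success* if $\min_{C\cap\mathcal F}\check f\ge f^{\rm up}-\delta$ for every selected piece $C$. Otherwise it is a *failure*, and we set $K\leftarrow2K$.

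In Step 2, one may take the point nearest to a stability center, as in Reference [4], but the analysis permits any choice. Each selected binary assignment can be excluded by one linear inequality.

### 2.2. Convergence Analysis

We use the hypotheses of Reference [4], with the first expressed in physical time.

**Hypothesis 1 (H1).** *Each evaluation takes a positive finite time, and a bounded time interval contains finitely many evaluations.*

**Hypothesis 2 (H2).** *The number of feasibility cuts generated is finite.*

**Hypothesis 3 (H3).** *The subgradients returned by worker $j$ have norm at most some $L_j\in(0,\infty)$.*

Let $\tau_j\in(0,\infty]$ be an upper bound on the evaluation times of worker $j$, and let $\tau_{\max}:=\max_j\tau_j$. Define
$$G:=\sum_jL_j,\qquad \Lambda:=\sum_jL_j^2,\qquad Q:=\sum_jL_j^2\min\Big\{1,\frac{\tau_j}{\theta_j\Theta}\Big\},\qquad \Pi:=b\Theta+2(b+w)\tau_{\max}.$$
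Note that $Q\le\Lambda$ even if delays are unbounded. Algorithm 2 does not use the values $L_j$ or $\tau_j$.

**Lemma 1.** *Under H1 and H2, Algorithm 1 terminates. It takes time at most $(K+2)\Pi$.*

**Proof of Lemma 1.** By H2, each computation of $P_C$ ends. In a visit to worker $j$, every weight $a$ other than the first and the last equals the duration of the preceding evaluation of that visit, divided by $\theta_j\Theta$. The weights sum to at most one, so H1 excludes an infinite visit. For the same reason, all evaluations of a visit except the last two take total time at most $\theta_j\Theta$. A visit therefore lasts at most $\pi_j:=\theta_j\Theta+2\tau_j$.

Let $(r,i,j)$ denote the visit of token $i$ to worker $j$ in lap $r$. It waits only for visits that precede it lexicographically, so all visits end.

Now suppose that $\tau_{\max}<\infty$. We have $\pi_j\le\Pi/b$ and $\sum_j\pi_j\le\Pi$. We claim that visit $(r,i,j)$ ends by
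$$D(r,i,j):=(r-1)\Pi+(i-1)\Pi/b+\pi_1+\dots+\pi_j .$$
The preceding visit of the same worker has deadline at most $D(r,i,j)-\Pi/b$. The preceding visit of the same token has deadline at most $D(r,i,j)-\pi_j$; for $j=1$, this uses $\sum_l\pi_l\le\Pi$. By induction, the visit starts by $D(r,i,j)-\pi_j$, which proves the claim.

All laps thus end by $(K+1)\Pi$. The final evaluations take at most $b\tau_{\max}\le\Pi$. □

**Lemma 2.** *Assume H1–H3 and $B^2\ge\Lambda$. At the end of Algorithm 1, every input piece $C$ satisfies*
$$f(\bar x_C)-\min_{C\cap\mathcal F}\check f\ \le\ \frac{R^2}{2\eta K}+\frac{\eta Q}{2}+\frac{2\eta wB^2}{\sqrt K}.\tag{3}$$

**Proof of Lemma 2.** Fix $x\in C\cap\mathcal F$. Let $\lambda^r$ be the multiplier used in lap $r$, and write $\bar x:=\bar x_C$. By convexity, $\bar x\in C\cap\mathcal D$. Let $\mu_j$ be the subgradient returned by worker $j$ at $\bar x$. Then $\mu:=(\mu_1,\dots,\mu_w)$ satisfies $\|\mu\|\le B$.

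In Step 2(a), inequality (2) gives
$$\Big\langle c+\sum_j\lambda_j^r,\,z_r-x\Big\rangle\le\frac{\|p-x\|^2-\|z_r-x\|^2}{2\eta}.$$
For an evaluation in Step 2(b), put $p^+:=y-\eta ag$. Then
$$-a\langle\lambda_j^r,y-x\rangle\le\frac{\|p-x\|^2-\|y-x\|^2}{2\eta},$$
$$a\langle g,y-x\rangle=\frac{\|y-x\|^2-\|p^+-x\|^2}{2\eta}+\frac{\eta a^2\|g\|^2}{2}.$$
The weights of a visit sum to one, and each is at most $\min\{1,\tau_j/(\theta_j\Theta)\}$. Hence the terms $a^2\|g\|^2$ of one lap sum to at most $Q$. Adding all these relations, the distances telescope, and we obtain
$$K\langle c,\bar x-x\rangle+\sum_r\langle\lambda^r,h_r\rangle+\sum_{\text{evaluations}}a\langle g,y-x\rangle\le\frac{R^2}{2\eta}+\frac{\eta KQ}{2}.\tag{4}$$

Each evaluation by worker $j$ produces a cut of $\check f^j$, so
$$\langle g,y-x\rangle\ge f^j(y)-\check f^j(x)\ge f^j(\bar x)-\check f^j(x)+\langle\mu_j,y-\bar x\rangle .$$
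Since $\sum_rz_r=K\bar x$, the last terms, weighted by $a$, sum to $-\sum_r\langle\mu,h_r\rangle$. Thus (4) yields
$$K\big(f(\bar x)-\check f(x)\big)\le\frac{R^2}{2\eta}+\frac{\eta KQ}2+\sum_r\langle\mu-\lambda^r,h_r\rangle.\tag{5}$$

It remains to bound the last sum. Apply the first inequality of (2) with the point $z_r\in C\cap\mathcal D$. It shows that each step of a visit increases the distance to $z_r$ by at most $\eta a(\|\lambda_j^r\|+L_j)$. Every point $y$ of lap $r$ therefore satisfies
$$\|y-z_r\|\le\eta\sum_j(\|\lambda^r_j\|+L_j)\le2\eta\sqrt w\,B .$$
Each $\bar y_j$ is a convex combination of such points, so $\|h_r\|\le2\eta wB$. Since $\|\mu\|\le B$, Step 2(c) gives
$$\langle\mu-\lambda^r,h_r\rangle\le\frac{\|\lambda^r-\mu\|^2-\|\lambda^{r+1}-\mu\|^2}{2\sigma}+\frac\sigma2\|h_r\|^2 .$$
The sum over $r$ is at most $B^2/(2\sigma)+2\sigma K\eta^2w^2B^2=2\eta wB^2\sqrt K$. Substituting in (5) proves (3). □

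Let $\Gamma:=\|c\|+G$. Let $M(\rho)$ be the largest number of points of $\mathcal X$ with mutual distances at least $\rho$. It is finite by compactness.

**Theorem 1.** *Let $\mathcal X$ be compact and assume H1–H3.*

*(a) The bounds of Algorithm 2 satisfy $f^{\rm low}\le f_*\le f^{\rm up}$. If $\mathrm{tol}_\Delta=0$, then either the algorithm stops with zero gap or $\lim_k\Delta_k=0$.*

*(b) If $\mathrm{tol}_\Delta=\varepsilon\in(0,\Delta_0)$ and $\tau_{\max}<\infty$, the algorithm stops by time $\tau_{\max}+12\,\nu\,\Pi E$, where*
$$\nu:=\min\Big\{\Big\lceil\frac Nb\Big\rceil,\ M\Big(\frac{\varepsilon}{4\Gamma}\Big)\Big\},\qquad E:=43\,\frac{R^2Q}{\varepsilon^2}+43\Big(\frac{w\Lambda R^2}{\varepsilon^2}\Big)^{2/3}+\Big\lceil\log_2\frac{\Delta_0}{\varepsilon}\Big\rceil .$$

**Proof of Theorem 1.** If no piece is selected, then $\mathbb L$ is empty. In that case $f>f^{\rm lev}$ on $\mathcal X$, so the new lower bound is valid. The upper bound is always a value of $f$ at a feasible point.

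Call the iterations with $\delta=\delta_\ell:=2^{-\ell}\Delta_0/4$ *phase* $\ell$. Step 3 leaves a gap of at most $2\delta_\ell$. By induction, $\Delta_k\le4\delta_\ell$ throughout phase $\ell$. We now bound the failures and the successes.

*Failures.* Define
$$\kappa(\delta):=1+\frac{2R^2Q}{\delta^2}+4\Big(\frac{w\Lambda R^2}{\delta^2}\Big)^{2/3}.$$
If $K\ge\kappa(\delta)$, the parameters of Step 4 satisfy $B^2\ge\Lambda$, and the three terms of (3) are at most $\delta/2$, $\delta/4$ and $\delta/4$. The iteration is then a success. Hence $K$ doubles only from values below $\kappa(\delta)$. Each phase has finitely many failures, and $K\le2\kappa(\delta_\ell)$ in phase $\ell$.

*Successes.* Let $\check f$, $f^{\rm up}$ and $\mathcal F$ denote the data at the end of a success. By monotonicity, any point $x'$ of a later level set in the same phase satisfies
$$x'\in\mathcal F,\qquad \check f(x')\le f^{\rm up}-2\delta .$$
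On the other hand, $\check f\ge f^{\rm up}-\delta$ on $C\cap\mathcal F$ for each piece $C$ selected in that success. This has two consequences.

First, $x'\notin C$, so $C$ is not selected again in this phase. A success with fewer than $b$ pieces leaves the next level set empty, because its pieces covered $\mathbb L$. The phase thus has at most $\lceil N/b\rceil$ successes.

Second, $\check f$ is $\Gamma$-Lipschitz, so $x'$ is at distance at least $\delta/\Gamma$ from the seeds of that success. The phase thus has at most $M(\delta/\Gamma)$ successes.

Every iteration ends, by H2 and Lemma 1, and every phase is finite. This proves (a).

For (b), put $J:=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. Only phases $\ell<J$ can pass Step 1, and these have $\delta_\ell>\varepsilon/4$. Summing two geometric series gives $\sum_{\ell<J}\kappa(\delta_\ell)\le E$, because
$$\tfrac43\cdot32<43,\qquad \frac{4\cdot16^{2/3}}{1-2^{-4/3}}<43 .$$
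The values of $K$ at successes therefore sum to at most $2\nu E$. The values at failures are distinct powers of two below $E$, so they sum to at most $2E$. By Lemma 1, each circuit takes at most $3K\Pi$. Including the evaluation of $x_0$, the total time is at most $\tau_{\max}+6(\nu+1)\Pi E$, and $\nu\ge1$. □

### 2.3. Choice of the Time Shares

From now on, $N$ and all $\tau_j$ are finite. Put $s_j:=L_j\sqrt{\tau_j}$. Since $\Theta Q\le\sum_js_j^2/\theta_j$, Theorem 1 leads to the quantity
$$\Psi_N:=\min\Big\{\sum_j\frac{s_j^2}{\theta_j}:\ \theta\in(0,1]^w,\ \sum_j\theta_j\le N\Big\}.\tag{6}$$
This is the square of the $N$-support norm of $s$, introduced for sparse estimation in Reference [19] and written in the form (6) in Reference [20]. The next lemma records its known optimality conditions, with a proof for completeness.

If $N\ge w$, put $\vartheta:=0$. Otherwise, choose $\vartheta>0$ with $\sum_j\min\{1,s_j/\vartheta\}=N$, which is possible by continuity. Define
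$$u_j:=\max\{s_j,\vartheta\},\qquad\theta_j^*:=s_j/u_j .$$

**Lemma 3.** *The shares $\theta^*$ solve (6), and $\Psi_N=\sum_js_ju_j$. Moreover, $\sum_{j\in I}u_j^2\le\Psi_N$ whenever $|I|\le N$.*

**Proof of Lemma 3.** Put $\Psi:=\sum_js_ju_j=\sum_j\theta_j^*u_j^2=\sum_js_j^2/\theta_j^*$. The vector $\theta^*$ is feasible, $\vartheta^2\sum_j\theta_j^*=\vartheta^2N$, and $\theta_j^*=1$ whenever $u_j>\vartheta$. Hence every $\theta\in[0,1]^w$ with $\sum_j\theta_j\le N$ satisfies
$$\sum_j\theta_ju_j^2\le\vartheta^2N+\sum_j(u_j^2-\vartheta^2)=\Psi .$$
If $\theta$ is positive, summing $s_j^2/\theta_j\ge2s_ju_j-\theta_ju_j^2$ gives $\sum_js_j^2/\theta_j\ge\Psi$. Thus $\Psi=\Psi_N$. Taking $\theta$ to be the indicator of $I$ gives the last claim. □

**Corollary 1.** *Assume H1–H3. Run Algorithm 2 with $b=\min\{N,w\}$, $\theta=\theta^*$, $\Theta\ge w\tau_{\max}/b$ and $\mathrm{tol}_\Delta=\varepsilon\in(0,\Delta_0)$. Up to an absolute constant factor, its running time is at most*
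$$\frac{NR^2\Psi_N}{\varepsilon^2}+N\Theta\Big[\Big(\frac{w\Lambda R^2}{\varepsilon^2}\Big)^{2/3}+\Big\lceil\log_2\frac{\Delta_0}{\varepsilon}\Big\rceil\Big].\tag{7}$$

**Proof of Corollary 1.** In Theorem 1(b), use $\Pi\le5b\Theta$, $\nu b\le2N$ and $\Theta Q\le\Psi_N$. □

When $N\ge w$, these are the default values of $b$ and $\theta$. Bound (7) then requires no knowledge of the Lipschitz constants or the individual speeds. An upper estimate $\Theta$ of $\tau_{\max}$ suffices, and overestimating it affects only the lower-order terms.

## 3. Modeling Details and Worst-Case Instances

Let $Z\subseteq\{0,1\}^m$ be any nonempty set of feasible assignments, and let $N:=|Z|$. Consider
$$\mathcal X=Z\times\{\xi\in\mathbb R^d:\|\xi\|\le R\},\qquad c=0.\tag{8}$$
An *instance* consists of convex $L_j$-Lipschitz functions $f^j$ on $\mathbb R^{m+d}$, each with a fixed rule for selecting subgradients. Each evaluation by worker $j$ takes exactly $\tau_j$ and is not interrupted.

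A *deterministic method* may send any point $(\zeta,\xi)\in\mathbb R^{m+d}$ to any idle worker at any time, as a function of the answers already received. Fractional values of $\zeta$ are allowed. The method knows $\mathcal X$, the $L_j$ and the $\tau_j$, and it may perform arbitrary computations for free.

The construction below attaches a new orthogonal direction to each interval of time. Requests that overlap in time share directions, so concurrent work on the same assignment is largely redundant. At any moment, at most $N$ workers can avoid this redundancy.

**Theorem 2.** *Let $T>0$, $T':=T+\tau_{\max}$ and $\beta^2:=NR^2\tau_{\max}/T'$. Assume $m\beta^2<1$ and $d\ge3\sum_j(T/\tau_j+2)$. For every deterministic method that returns a point $x^{\rm out}\in\mathcal X$ by time $T$, there is an instance with polyhedral functions such that*
$$f(x^{\rm out})-f_*\ \ge\ R\sqrt{(1-m\beta^2)\,\frac{N\Psi_N}{T'}}.\tag{9}$$

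**Proof of Theorem 2.** Put $\gamma:=\sqrt{1-m\beta^2}$. For $v\in Z$, define the affine function
$$\chi_v(\zeta):=\sum_{i:v_i=0}\zeta_i+\sum_{i:v_i=1}(1-\zeta_i).$$
Its gradient has norm $\sqrt m$. On binary vectors, it equals the Hamming distance to $v$.

*Construction.* A request $q$ to worker $j$ has a point $x_q=(\zeta_q,\xi_q)$ and occupies a time interval $I_q$ of length $\tau_j$. Give it a label $v_q\in Z$ that minimizes $\chi_v(\zeta_q)$.

We run the method until time $T$. Then we discard the unanswered requests and give every worker $j$ one fictitious request at $x^{\rm out}$, with interval $[T,T+\tau_j]$. The answered and fictitious requests are called *retained*.

The time $0$, the starting times of all requests, and the ending times of retained requests divide $[0,T']$ into *elementary intervals*. At the beginning of each elementary interval $S$, after the requests of that instant have been issued, choose a unit vector $e_S\in\mathbb R^d$. We require it to be orthogonal to all earlier vectors $e_{S'}$ and to $\xi_q$ for every request issued so far. There are at most $\sum_j(T/\tau_j+2)$ requests and at most twice as many elementary intervals, so the dimension suffices.

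When a retained request $q$ to worker $j$ ends, define
$$\varphi_q:=\sum_{S\subseteq I_q}\sqrt{|S|/\tau_j}\;e_S,\qquad A_q(\zeta,\xi):=L_j\big(\gamma\langle\varphi_q,\xi\rangle-\beta\chi_{v_q}(\zeta)\big).$$
Here $\|\varphi_q\|=1$, so $\|\nabla A_q\|=L_j$. The answer to $q$ is the maximum of $A_{q'}(x_q)$ over the requests $q'$ to worker $j$ up to and including $q$, together with the gradient of the earliest maximizer. This answer uses only vectors that have already been chosen.

Finally, let $f^j$ be the maximum of $A_q$ over all retained requests to worker $j$, with the same rule for selecting subgradients.

*Consistency.* Let $q'$ be either $q$ or a later retained request to the same worker. Every elementary interval in $I_{q'}$ begins no earlier than the issue of $q$, so $\langle\varphi_{q'},\xi_q\rangle=0$. By the choice of the label $v_q$,
$$A_{q'}(x_q)=-L_j\beta\chi_{v_{q'}}(\zeta_q)\le-L_j\beta\chi_{v_q}(\zeta_q)=A_q(x_q).$$
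Later affine functions therefore change neither the value nor the earliest maximizer at $x_q$. The constructed run is thus the run of the method on the fixed instance $(f^j)$.

For a fictitious request, $\zeta_q\in Z$, so $A_q(x^{\rm out})=0$. Hence $f(x^{\rm out})\ge0$.

*A better feasible point.* For $v\in Z$, let $\psi_v(S)$ be the largest $u_j$ among the workers that serve a retained request with label $v$ during $S$. Put $\psi_v(S):=0$ if there is no such worker. A worker serves at most one retained request during $S$, and there are $N$ labels. Lemma 3 therefore gives
$$\sum_{v\in Z}\psi_v(S)^2\le\Psi_N .$$
Define
$$\omega:=R\sqrt{\frac{N}{\Psi_NT'}},\qquad \xi^v:=-\omega\sum_S\psi_v(S)\sqrt{|S|}\;e_S .$$
Then $\sum_v\|\xi^v\|^2\le\omega^2\Psi_NT'=NR^2$. Fix $v\in Z$ with $\|\xi^v\|\le R$, so that $(v,\xi^v)\in\mathcal X$.

Put $\rho_j:=\omega u_j\sqrt{\tau_j}$. Since $u_j^2\le\Psi_N$, we have $\rho_j\le\beta$. Consider a retained request $q$ to worker $j$.

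- If $v_q=v$, then $\psi_v\ge u_j$ throughout $I_q$. Hence $\langle\varphi_q,\xi^v\rangle\le-\rho_j$, while $\chi_{v_q}(v)=0$.
- If $v_q\ne v$, then $\langle\varphi_q,\xi^v\rangle\le0$ and $\chi_{v_q}(v)\ge1$.

In both cases, $A_q(v,\xi^v)\le-\gamma L_j\rho_j$. Consequently,
$$f_*\le-\gamma\sum_jL_j\rho_j=-\gamma\omega\sum_js_ju_j=-\gamma\omega\Psi_N .$$
Together with $f(x^{\rm out})\ge0$, this proves (9). □

## 4. Results

Fix $Z$, $R$, the $L_j$ and the $\tau_j$. Let $T^*(\varepsilon)$ be the infimum of the times $T$ with the following property: for every $d$, some deterministic method returns an $\varepsilon$-optimal point of (8) by time $T$ on every instance.

A method is *lockstep* if it works in rounds, sends one common point to all workers in each round, and waits for all answers before starting the next round. Define $T^{\rm lock}(\varepsilon)$ in the same way as $T^*(\varepsilon)$, allowing only deterministic lockstep methods.

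**Theorem 3.** *For every nonempty $Z\subseteq\{0,1\}^m$, with $N=|Z|$, and all positive $R$, $L_j$ and $\tau_j$,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^2\,T^*(\varepsilon)=NR^2\,\Psi_N,\qquad \lim_{\varepsilon\downarrow0}\varepsilon^2\,T^{\rm lock}(\varepsilon)=NR^2\,\tau_{\max}G^2 .\tag{10}$$
*The upper bound in the first limit extends to every Problem (1) with $N$ pieces that satisfies H1–H3. It is attained by one call to Algorithm 1, tuned with the $L_j$ and $\tau_j$, and this call certifies a gap of at most $\varepsilon$.*

**Proof of Theorem 3.** *Upper bound.* Discard the pieces that miss $\mathcal D$. By H2, the procedure defining $P_C$ detects each such piece by making $C\cap\mathcal F$ empty. Evaluate $x_0$, and run Algorithm 1 on all remaining pieces with
$$b=N,\qquad\theta=\theta^*,\qquad B^2=\Lambda,\qquad\Theta=\tau_{\max}K^{1/4},\qquad\eta=\frac{R}{\sqrt{KQ_K}},$$
where $Q_K:=\Psi_N/\Theta+4w\Lambda/\sqrt K$.

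Since $Q\le\Psi_N/\Theta$, Lemma 2 shows that the best returned value exceeds the lower bound $\min_{\mathcal X\cap\mathcal F}\check f$ by at most $\epsilon_K:=R\sqrt{Q_K/K}$. By Lemma 1, the time is at most $T_K:=\tau_{\max}+(K+2)\Pi$. As $K\to\infty$,
$$\epsilon_K^2=\frac{R^2\Psi_N}{K\Theta}\big(1+O(K^{-1/4})\big),\qquad T_K=NK\Theta\big(1+O(K^{-1/4})\big),$$
with constants independent of the dimension. Choose the least $K$ with $\epsilon_K\le\varepsilon$. Since $\epsilon_K/\epsilon_{K-1}\to1$, we obtain $\varepsilon^2T_K\to NR^2\Psi_N$.

*Lower bound.* Fix $\alpha\in(0,1)$ and put $T:=\alpha NR^2\Psi_N/\varepsilon^2$. As $\varepsilon\downarrow0$, we have $\beta\to0$, and the right-hand side of (9) divided by $\varepsilon$ tends to $\alpha^{-1/2}>1$. Theorem 2 thus gives $T^*(\varepsilon)\ge T$ for all small $\varepsilon$. Letting $\alpha\uparrow1$ proves the first limit.

*Lockstep methods.* Consider a single worker with Lipschitz constant $G$ and evaluation time $\tau_{\max}$. For this worker, (6) equals $\tau_{\max}G^2$. A lockstep round simulates one of its evaluations of $\sum_jf^j$, so the first limit gives the required upper bound.

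Conversely, given an instance $F$ for that worker, put $f^j:=(L_j/G)F$. Lockstep rounds start at least $\tau_{\max}$ apart, and one evaluation of $F$ determines all answers of a round. A lockstep method that stops by time $T$ can therefore be simulated with the single worker by time $T+\tau_{\max}$. The extra term covers an unfinished last round. The first limit now gives the required lower bound. □

Table 1 evaluates (10) in three cases. The first two follow from (6), using the Cauchy–Schwarz inequality when $N=1$. In the third, $\theta_j^*=\min\{1,N/w\}$.

**Table 1.** Limits of $\varepsilon^2T(\varepsilon)/R^2$ as $\varepsilon\downarrow0$.

| Case | Best deterministic method | Best deterministic lockstep method |
|---|---|---|
| $N=1$ | $\big(\sum_jL_j\sqrt{\tau_j}\big)^2$ | $\tau_{\max}\big(\sum_jL_j\big)^2$ |
| $N\ge w$ | $N\sum_jL_j^2\tau_j$ | $N\tau_{\max}\big(\sum_jL_j\big)^2$ |
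| $L_j=L,\ \tau_j=\tau$ | $w\max\{N,w\}\,L^2\tau$ | $Nw^2L^2\tau$ |

For identical workers, the limiting speed-up is exactly $\min\{N,w\}$. There is no gain on a convex set, in agreement with Reference [11]. The gain is linear in the number of workers once there are at least as many assignments as workers.

This comparison applies to Algorithm 1 of Reference [4], with fixed initial data and a deterministic master solver. Suppose that all evaluation times are equal and that simultaneous answers are collected together. The workers then start together, become available together and carry the same coordination flags, so they always receive a common point. The algorithm is therefore lockstep. With identical workers, its worst-case time is asymptotically at least $\min\{N,w\}$ times the optimum, whatever its level parameter or stability center.

By contrast, (7) and (10) show that Algorithm 2, with the parameters of Corollary 1, is asymptotically within an absolute constant factor of the optimum. For $N\ge w$ identical workers and $\Theta=\tau$, bound (7) becomes
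$$O\Big(N\tau\Big[\frac1w\Big(\frac{GR}{\varepsilon}\Big)^2+\Big(\frac{GR}{\varepsilon}\Big)^{4/3}+\Big\lceil\log_2\frac{\Delta_0}\varepsilon\Big\rceil\Big]\Big).$$
The first term dominates the second as soon as $GR/\varepsilon\ge w^{3/2}$.

## 5. Conclusions

We have given an asynchronous LD that retains the convergence guarantee of Reference [4] on arbitrary compact sets and adds an explicit time bound. On the mixed-binary sets (8), we have determined the dimension-free deterministic minimax time as $\varepsilon\downarrow0$, including its constant. The constant is governed by the $N$-support norm of the numbers $L_j\sqrt{\tau_j}$, and it is attained by keeping different workers on different assignments.

The optimality statements concern deterministic methods, static allocation of functions to workers, and continuous variables of unrestricted dimension. They count evaluation time only. We do not claim that the lower-order terms are sharp, or that the factor $N$ is necessary for general integer variables. For a purely binary first stage, as in the UC case study of Reference [4], Theorem 1 applies with singleton pieces, but Theorem 3 implies no speed-up. The practical performance of the method has not been tested.

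## References

1. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New Variants of Bundle Methods. *Math. Program.* **1995**, *69*, 111–147.
2. De Oliveira, W. Regularized Optimization Methods for Convex MINLP Problems. *TOP* **2016**, *24*, 665–692.
3. Iutzeler, F.; Malick, J.; de Oliveira, W. Asynchronous Level Bundle Methods. *Math. Program.* **2020**, *184*, 319–348.
4. Colonetti, B.; Finardi, E.C.; de Oliveira, W. A Mixed-Integer and Asynchronous Level Decomposition with Application to the Stochastic Hydrothermal Unit-Commitment Problem. *Algorithms* **2020**, *13*, 235.
5. Fischer, F. An Asynchronous Proximal Bundle Method. *Math. Program.* **2025**, *209*, 825–857.
6. Cederberg, D.; Wu, X.; Boyd, S.; Johansson, M. An Asynchronous Bundle Method for Distributed Learning Problems. In *Proceedings of ICLR*, 2025.
7. Zhang, J.; Jaillet, P. Multi-Timescale Primal Dual Hybrid Gradient with Application to Distributed Optimization. *arXiv* **2025**, arXiv:2506.15387.
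8. Linderoth, J.; Wright, S. Decomposition Algorithms for Stochastic Programming on a Computational Grid. *Comput. Optim. Appl.* **2003**, *24*, 207–250.
9. Rahmaniani, R.; Crainic, T.G.; Gendreau, M.; Rei, W. *An Asynchronous Parallel Benders Decomposition Method for Stochastic Network Design Problems*; Report CIRRELT-2023-04, 2023.
10. Basu, A.; Jiang, H.; Kerger, P.; Molinaro, M. Information Complexity of Mixed-Integer Convex Optimization. *arXiv* **2023**, arXiv:2308.11153.
11. Nemirovski, A. On Parallel Complexity of Nonsmooth Convex Optimization. *J. Complex.* **1994**, *10*, 451–463.
12. Woodworth, B.; Srebro, N. Tight Complexity Bounds for Optimizing Composite Objectives. *arXiv* **2016**, arXiv:1605.08003.
13. Tyurin, A.; Richtárik, P. Optimal Time Complexities of Parallel Stochastic Optimization Methods Under a Fixed Computation Model. *arXiv* **2023**, arXiv:2305.12387.
14. Nedić, A.; Bertsekas, D.P. Incremental Subgradient Methods for Nondifferentiable Optimization. *SIAM J. Optim.* **2001**, *12*, 109–138.
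15. Rockafellar, R.T.; Wets, R.J.-B. Scenarios and Policy Aggregation in Optimization Under Uncertainty. *Math. Oper. Res.* **1991**, *16*, 119–147.
16. Zinkevich, M. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *Proceedings of ICML*, 2003.
17. Yun, H.; Yu, H.-F.; Hsieh, C.-J.; Vishwanathan, S.V.N.; Dhillon, I. NOMAD: Non-Locking, Stochastic Multi-Machine Algorithm for Asynchronous and Decentralized Matrix Completion. *Proc. VLDB Endow.* **2014**, *7*, 975–986.
18. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
19. Argyriou, A.; Foygel, R.; Srebro, N. Sparse Prediction with the $k$-Support Norm. In *Advances in Neural Information Processing Systems 25*, 2012.
20. McDonald, A.M.; Pontil, M.; Stamos, D. New Perspectives on $k$-Support and Cluster Norms. *J. Mach. Learn. Res.* **2016**, *17*, 1–38.
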